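\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Tail}{\mathcal{T}}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\title{The Price of Fair Randomness from a Miner with Private Stakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A miner who produces the random numbers of a blockchain game can discard results that he dislikes. Kraft showed that bets against the miner deter this when his stake is known. We determine what fair randomness costs when the stakes are private. We consider one risk-neutral miner who can secretly repeat his computation at a cost. His stakes add up over the rounds and form a stationary process with finitely many values and a known law. We require outcomes to be asymptotically fair even given everything he knows. The least possible work per round is then an explicit number $c^*$, determined by the stakes that remain possible given the remote past. With any block cost above $c^*$ and a vanishing house edge, every equilibrium of a game with bounded bets is asymptotically fair. With a smaller budget than $c^*$, no protocol that takes its outcomes from this miner is, whatever fines, subsidies or reports it uses. The price is zero exactly when the stakes have entropy rate zero. We also prove finite-horizon bounds that need no stationarity.
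\end{abstract}

\section{Introduction}

Block hashes have long served as a source of public randomness \cite{bcg}. Their weakness is well known. The miner sees a hash first, and he can throw the block away if his stake in the result is worth more than the block. One remedy is to make blocks expensive. Kraft \cite{kraft} proposed another: let users bet against the miner. For one event and a publicly known stake, he proved that large enough bets make the event almost fair in every Nash equilibrium, however cheap blocks are.

This raises a basic question. \emph{To what extent can payments, which only move money, replace proof-of-work, which destroys it?} The difficulty is that stakes are private, since a miner can play under any pseudonym and change his position from block to block. Kraft lists private stakes and multiple events as open problems. Beyond these, one wants to know whether betting is the right instrument at all, or whether some system of fines and rewards does better.

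In this paper, we answer these questions for one risk-neutral miner who can secretly repeat his computation. Let $P$ be the fair distribution on a finite set of outcomes. Let $u_t(x)$ be the miner's gain from outcome $x$ in round $t$, centred to have mean zero under $P$. Suppose that $(u_t)$ is stationary, takes finitely many values and has a known law. Let $A$ be the random set of values that $u_0$ can still take given the remote past of this process. Then the least average work per round at which the bias can tend to zero is
\begin{equation}\label{eq:intro}
c^* = \esssup \sum_x P(x) \max_{u \in A} \bigl(-u(x)\bigr).
\end{equation}
Bias is measured over all events and conditionally on the miner's knowledge. (The precise statement is Theorem~\ref{thm:main}.)

The result has two halves. Above $c^*$, a many-event version of Kraft's game with a vanishing house edge works in \emph{every} Bayes--Nash equilibrium. Below $c^*$, \emph{every} protocol that takes its outcomes from the miner fails, even with unlimited fines and subsidies. In this model, betting is thus an optimal way to buy randomness. We also show, without stationarity, that betting succeeds whenever some protocol succeeds under a smaller cap on the expected work in each round (Corollary~\ref{cor:secrecy} and Proposition~\ref{prop:unlimited}).

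Section~\ref{sec:background} collects background, and Section~\ref{sec:earlier} discusses earlier work. Section~\ref{sec:idea} explains the setting and its limits. The proofs are in Section~\ref{sec:analysis}.

\section{Background}\label{sec:background}

\subsection{Block Withholding}

We treat a block as an independent sample from $P$ that costs $c$ to produce. Suppose that a miner with centred stake $u$ has drawn $x$. Publishing it gives him $u(x)$. Drawing once more and publishing the new block gives him $-c$ on average. Without payments, honest mining therefore requires
\begin{equation}\label{eq:plain}
c \ge \max_x \max_u \bigl(-u(x)\bigr),
\end{equation}
where $u$ ranges over all possible stakes. Formula \eqref{eq:intro} improves on this in two ways. It replaces the worst outcome by an average over outcomes, and it counts only the stakes that the remote past does not rule out.

\subsection{Measures of Information}

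We write $\|\mu-\nu\|$ for total variation distance, $H$ for entropy, $\KL$ for relative entropy and $I$ for mutual information, with natural logarithms. We use the chain rule, the data-processing inequality and Pinsker's inequality in the form
\begin{equation}\label{eq:pinsker}
E \bigl\| \law(V \mid \F, L) - \law(V \mid \F) \bigr\| \le \sqrt{I(V; L \mid \F)/2}.
\end{equation}
For a stationary process with finitely many values, $h_T := H(u_1,\dots,u_T)/T$ decreases to the \emph{entropy rate} $h = H(u_1 \mid u_0, u_{-1}, \dots)$. See \cite{gray} for these facts.

\section{Incentives for Fair Randomness}\label{sec:earlier}

\subsection{Making Manipulation Expensive}

Bonneau, Clark and Goldfeder \cite{bcg} and Pierrot and Wesolowski \cite{pw} study the cost of biasing block hashes. Bentov, Gabizon and Zuckerman \cite{bgz} show that bias cannot be removed against an attacker with an unlimited budget, and give a beacon for limited budgets. Alpturer and Weinberg \cite{aw} compute optimal manipulations of Ethereum's RANDAO. With Hope \cite{ahw}, they treat richer reward models and a slashing rule. Shang and Chen \cite{sc} derive economic thresholds for beacons based on delay functions. Other designs draw randomness from several rational participants \cite{cgp,yagk}. To our knowledge, the least work needed against private stakes, minimised over all payment rules, has not been determined before.

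\subsection{Betting}

The closest work is \cite{kraft}. There, an event of probability $p$ occurs in equilibrium with probability between $p$ and $(p+\epsilon)/(1+\epsilon)$, where $\epsilon$ is the house edge. Our betting game is a direct extension of Kraft's, with the same odds. Its analysis uses the standard exponential-weights forecaster \cite{cbl}.

\subsection{Undetectable Deviations}

Payments cannot deter a deviation that leaves the distribution of all observations unchanged. This principle is developed by Rahman \cite{rahman}, building on Rochet \cite{rochet}. It also underlies mechanisms that link many decisions \cite{js,et}. For blockchains, detectability is studied in \cite{bw,clwz}. Our lower bound rests on the same principle. The task is to construct such a deviation against an arbitrary protocol, and to keep it profitable all the way up to $c^*$.

We borrow two further ideas. Hiding a secret in a sample by rejection sampling comes from steganography \cite{hla}. Bounding what observers learn by the chain rule is common in work on reputation \cite{gossner}. The role of zero entropy in our result parallels Furstenberg's theorem that zero-entropy processes are disjoint from independent ones \cite{furstenberg}.

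\section{Buying Randomness from a Miner}\label{sec:idea}

Let us first see what fairness should mean. Suppose that the miner secretly tosses a coin before each round, stakes money on that side, and then forces it. The public sees perfectly fair and independent coin tosses, yet the miner wins every round. Correct public frequencies are thus not enough. We ask that each outcome be fair \emph{given what the miner knows at the start of the round}.

There are three roles:
\begin{description}
\item[The miner] produces the outcomes and knows his own stakes.
\item[Users] know only the law of the stakes. They bet against the miner for profit.
\item[The protocol] fixes which messages the miner may send, how they determine the outcomes, and what he is paid or fined. The betting game is one protocol among many.
\end{description}

The analysis turns on how much information the stakes contain. If a short description of them suffices to neutralise them, then users can bet almost as well as if they had that description. Otherwise, the miner can manipulate slightly in every round, in a direction that outsiders cannot predict. A manipulation of strength $\beta$ earns an amount of order $\beta$, but reveals information only of order $\beta^2$. For small $\beta$, he never runs out of secrets.

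\subsection{Simplifying Assumptions}

All parties are risk-neutral, and their private coins and strategic calculations are free. Stakes are bounded, add up over the rounds, and do not depend on earlier outcomes. Each round has a new user, which models open entry. Blocks for a round can be mined only during that round.

The lower bound concerns a single miner, or a cartel, whose discarded work is invisible. It does not apply if independent parties contribute entropy after the miner has committed. Nor does it apply if deadlines or delay functions stop him from trying twice.

\subsection{Practical Considerations}

As in \cite{kraft}, bets must be protected from censorship, and the miner must be able to cover his losses. The bets in our main theorem are no larger than the bound on the stakes. The rules of the betting game do not depend on the law of the stakes, apart from the choice of block cost.

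\section{Game-Theoretic Analysis}\label{sec:analysis}

\subsection{Basic Setting}

Let $\Omega$ be a finite set and $P$ a distribution on it with full support. We write $\mu f = \sum_x \mu(x) f(x)$. For a fixed $R>0$, let
\[
\K := \{ f : \Omega \to \mathbb{R} \mid Pf = 0, \ \max f - \min f \le R \}.
\]
This set is compact and convex. Each $f \in \K$ satisfies $|f| \le R$ and $\mu f \le R\|\mu-P\|$ for every distribution $\mu$.

The miner's \emph{schedule} $U = (u_1,\dots,u_T) \in \K^T$ is drawn from a known, finitely supported prior. Only he observes it. His gain from the outcomes $X=(X_1,\dots,X_T)$ is $U(X) := \sum_t u_t(X_t)$. We use the same notation for other elements of $\K^T$.

\begin{definition}\label{def:protocol}
A \emph{protocol} has $T$ rounds. The miner's \emph{view} $S_t$ at the start of round $t$ consists of his schedule, his earlier private results and the public history.
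\begin{enumerate}
\item The miner chooses a \emph{procedure}. This is a randomised computation without communication, which uses a non-negative amount of \emph{work} and ends in a message.
\item The outcome $X_t \in \Omega$ is a function of this message and the public history.
\item The network sends a reply whose distribution depends only on the public history, including the new message. The last reply fixes a total payment by the miner, of either sign.
\end{enumerate}
The available procedures do not depend on the schedule. The miner may privately run a procedure several times with independent results, pay for all runs, and continue from any one of them as if the others had not occurred. His payoff is $U(X)$ minus his payment and his work.
\end{definition}

Messages may contain proofs-of-work, reports of stakes or choices from a menu of contracts. Difficulty may depend on the history, and payments need not be bounded. We assume that all spaces are standard Borel and that work and payments are integrable.

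A \emph{best response} is a strategy that maximises the miner's expected payoff. Given one, let $\mu_t$ be the law of $X_t$ and $w_t$ the expected work in round $t$, both conditional on $S_t$. We define the \emph{bias}, the \emph{average work} and the \emph{overrun} above a level $c$ by
\[
b := \frac1T \sum_t E\|\mu_t - P\|, \qquad
w := \frac1T \sum_t E w_t, \qquad
o_c := \frac1T \sum_t E (w_t - c)^+ .
\]
Since $b$ uses total variation, it controls all events in a round at once.

\subsection{The Betting Game}

The betting game has a block cost $c>0$ and a house edge $\epsilon \ge 0$. In round $t$, a new user sees the public history and seals a bet $f_t \in \K$. The miner draws independent candidates from $P$ at cost $c$ each, and publishes one of them as $X_t$. The bet is then opened, and the miner pays the user
\[
f_t(X_t) - \frac{\epsilon}{1+\epsilon} \max f_t .
\]
For a bet on a single event, these are the odds of \cite{kraft}. The subtracted fee lies in $[0,\epsilon R]$. Once the users' strategies are fixed, the game is a protocol.

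By \emph{equilibrium} we mean Bayes--Nash equilibrium. Let $M_t := w_t/c \ge 1$ be the conditional expected number of candidates. Then $n := w/c - 1$ is the average number of blocks withheld per round.

\begin{lemma}\label{lem:blocks}
In the betting game, $\mu_t \le M_t P$ and $b \le n$. Any distribution $\mu$ can be produced with $\max_x \mu(x)/P(x)$ candidates on average. The game has an equilibrium.
\begin{proof}
By Wald's identity, the expected number of candidates equal to $x$ is $M_t P(x)$. An outcome must be drawn to be published, so $\mu_t \le M_t P$. Hence $\|\mu_t-P\| = \sum_x (\mu_t(x)-P(x))^+ \le M_t-1$. Rejection sampling gives the second claim.

For existence, describe the miner's strategy by the laws $\nu_U$ of $X$ given $U$. By the first two claims, the least expected number of candidates that realises $\nu_U$ is
\[
\sum_t \sum_{y \in \Omega^{t-1}} \max_x \frac{\nu_U(X_{<t}=y,\ X_t=x)}{P(x)} .
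\]
This is convex and piecewise linear in $\nu_U$. Let user $t$ choose a map $\Omega^{t-1} \to \K$. All these strategy sets are compact and convex. Each payoff is continuous, and concave in the player's own strategy. Such a game has a Nash equilibrium \cite[Proposition~20.3]{or}. Its bets are functions of past outcomes, so more general deviations gain nothing.
\end{proof}
\end{lemma}

\subsection{A Single Round}

Suppose that a miner with stake $u \in \K$ faces a bet $z \in \K$. The option of redrawing once at cost $c \ge 0$ is worth
\[
d_c(u,z) := P\bigl((z-u-c)^+\bigr).
\]
We have $0 \le d_c(u,z) \le \frac12 P|z-u| \le R$. For a finitely supported belief $\rho$ about $u$, and a non-empty finite set $A \subset \K$, define
\[
\Delta_c(\rho) := \min_{z \in \K} E_{u \sim \rho}\, d_c(u,z), \qquad
\varphi(A) := \sum_x P(x) \max_{u \in A} \bigl(-u(x)\bigr).
\]

\begin{lemma}\label{lem:delta}
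The function $c \mapsto \Delta_c(\rho)$ is convex, non-increasing and $1$-Lipschitz. Also $|\Delta_c(\rho)-\Delta_c(\rho')| \le R\|\rho-\rho'\|$. The bet $z_A := \min_{u \in A} u + \varphi(A)$ belongs to $\K$, and $d_c(u,z_A)=0$ for all $u \in A$ and $c \ge \varphi(A)$. Finally, $\Delta_c(\rho)=0$ if and only if $c \ge \varphi(\supp\rho)$.
\begin{proof}
The function $d_c(u,z)$ is jointly convex in $(c,z)$, non-increasing and $1$-Lipschitz in $c$, and takes values in $[0,R]$. This gives the first two statements.

A pointwise minimum of functions with range at most $R$ again has range at most $R$. Moreover $Pz_A=0$, and $z_A \le u + \varphi(A)$ for $u \in A$. This proves the claims about $z_A$ and the ``if'' part. Conversely, if $\Delta_c(\rho)=0$, then some $z \in \K$ satisfies $z \le \min_{u \in \supp\rho} u + c$. Applying $P$ gives $c \ge \varphi(\supp\rho)$.
\end{proof}
\end{lemma}

The next lemma shows that the miner can earn $\Delta_c(\rho)$ without changing the distribution seen by an observer with belief $\rho$. Each outcome is discarded by the types of miner that like it least, and these types have the same total probability for every outcome.

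\begin{lemma}\label{lem:quantile}
For every $\rho$ and $c \ge 0$, there are $q \in [0,1]$ and functions $a_u : \Omega \to [0,1]$ such that
\[
E_{u \sim \rho}\, a_u(x) = q \ \text{ for all } x, \qquad
E_{u \sim \rho}\, P\bigl(a_u \cdot (-u-c)\bigr) \ge \Delta_c(\rho).
\]
\begin{proof}
For $q \in (0,1]$, consider the quantile $Q_q(x) := \min\{v \mid \rho(u(x) \le v) \ge q\}$. Every stake satisfies $u(x) \le u(y)+R$, so $Q_q(x) \le Q_q(y)+R$. There are $0=q_0<\dots<q_m=1$ such that $Q_q$ equals a fixed function $\ell_i$ for all $q \in (q_{i-1},q_i]$. These functions increase with $i$, from $\ell_1 = \min u$ to $\ell_m = \max u$, where $u$ ranges over $\supp\rho$.

If $P\ell_1 \ge -c$, then $\Delta_c(\rho)=0$ by Lemma~\ref{lem:delta}, and we take $a_u=0$. Otherwise, since $P\ell_m \ge 0$, there is an $i$ with $P\ell_i < -c \le P\ell_{i+1}$. Let $\ell$ be the convex combination of $\ell_i$ and $\ell_{i+1}$ with $P\ell=-c$, and put $q=q_i$. Then $z := \ell+c$ lies in $\K$, and
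\[
\rho\bigl(u(x)<\ell(x)\bigr) \le q \le \rho\bigl(u(x) \le \ell(x)\bigr) \quad \text{for all } x.
\]
Set $a_u(x)=1$ if $u(x)<\ell(x)$ and $a_u(x)=0$ if $u(x)>\ell(x)$. Choose its value at ties so that $E a_u(x)=q$. Then
\[
E P\bigl(a_u \cdot (-u-c)\bigr) = E P\bigl(a_u \cdot (\ell-u)\bigr) - q\,Pz = E\, d_c(u,z) \ge \Delta_c(\rho). \qedhere
\]
\end{proof}
\end{lemma}

\subsection{Strategy for the Betting Users}

Think of a random $Z=(Z_1,\dots,Z_T) \in \K^T$, correlated with $U$, as advice on how to bet. Good advice leaves little value in redrawing and contains little information. We define the \emph{secrecy} of the prior at cost $c \ge 0$ by
\begin{equation}\label{eq:secrecy}
s(c) := \inf_Z \left\{ \frac1{RT} \sum_t E\, d_c(u_t,Z_t) + \sqrt{\frac{I(U;Z)}{T}} \right\}.
\end{equation}
Taking $Z=0$ shows that $s(c) \le 1$. The users never receive such advice, but they can do nearly as well without it.

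\begin{proposition}\label{prop:upper}
Let $0 \le c_0 < c$. Every equilibrium of the betting game with block cost $c$ and house edge $\epsilon$ satisfies
\[
b \le n \le \frac{2R}{c-c_0} \left( \Bigl(2+\frac{4R}{c}\Bigr) s(c_0) + \epsilon \right).
\]
\begin{proof}
Fix $Z$ as in \eqref{eq:secrecy}, conditionally independent of the play given $U$. Let $Q$ be its law, $Q_U$ its law given $U$, and $I=I(U;Z)$. Let $\Pi$ be the users' total expected profit in the equilibrium.

We first bound $\Pi$ from below. For $\lambda>0$, define the bet
\[
F_t := \frac{\int z_t \exp\bigl(\lambda \sum_{j<t} z_j(X_j)\bigr)\, dQ(z)}{\int \exp\bigl(\lambda \sum_{j<t} z_j(X_j)\bigr)\, dQ(z)} \in \K .
\]
For every sequence of outcomes,
\[
\lambda \int z(X)\, dQ_U(z) - \KL(Q_U \,\|\, Q)
\le \log \int e^{\lambda z(X)}\, dQ(z)
\le \lambda \sum_t F_t(X_t) + \frac{\lambda^2R^2T}{2}.
\]
The first inequality is Jensen's. The second follows by applying Hoeffding's lemma in each round, since $|z_t| \le R$. User $t$ could deviate to $F_t$. Her bet is sealed, so this would not change the law of $X_1,\dots,X_t$. She therefore earns at least $EF_t(X_t)-\epsilon R$. We sum over $t$, use $E\KL(Q_U\|Q)=I$ and optimise over $\lambda$ to get
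\begin{equation}\label{eq:users}
\Pi \ge E Z(X) - R\sqrt{2TI} - \epsilon RT .
\end{equation}

The miner could always publish his first candidate. Stakes and bets would then have mean zero, so he would earn at least $-cT$. His equilibrium payoff is $EU(X)-\Pi-c(1+n)T$. Hence
\begin{equation}\label{eq:miner}
cnT \le EU(X)-\Pi .
\end{equation}

It remains to compare $U$ with $Z$. Put $g=u_t-Z_t$ and $d=d_{c_0}(u_t,Z_t)$. Since $Pg=0$, we have $P((g+c_0)^+)=c_0+d$. Lemma~\ref{lem:blocks} gives
\[
\mu_t g \le M_t P\bigl((g+c_0)^+\bigr) - c_0 = c_0(M_t-1) + M_t d .
\]
With $c_1=(c+c_0)/2$, it follows that
\[
\mu_t g \le c_1(M_t-1) + (1+4R/c)\, d .
\]
Indeed, this is immediate if $M_t \le 1+4R/c$, and otherwise $\mu_t g \le 2R \le c_1(M_t-1)$. Given $S_t$ and $Z$, the outcome $X_t$ has law $\mu_t$. Summing over $t$ and using \eqref{eq:users} and \eqref{eq:miner}, we obtain
\[
\frac{c-c_0}{2}\, nT \le \Bigl(1+\frac{4R}{c}\Bigr) \sum_t E\, d_{c_0}(u_t,Z_t) + R\sqrt{2TI} + \epsilon RT .
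\]
Taking the infimum over $Z$ completes the proof.
\end{proof}
\end{proposition}

The bets $F_t$ depend only on past outcomes. A contract that knows the prior could therefore place them openly, with $\lambda=\sqrt{2I/T}/R$ and no users at all. The same proof then applies to every best response, with $s(c_0)$ replaced by the value of the chosen $Z$ in \eqref{eq:secrecy}.

\subsection{Strategy for the Miner}

Let us now fix an \emph{arbitrary} protocol and a best response to it. We construct a deviation in which the miner imitates a fictitious miner with an independent schedule. He repeats that miner's procedures and selects among the results in his own favour. Since the fictitious miner's outcomes need not be exactly fair, we first attach exactly fair labels to them.

Let $\theta_t \in [0,1]$ be a function of $S_t$. (Only Proposition~\ref{prop:unlimited} needs values other than $\theta_t=1$.) In round $t$, toss a coin that shows heads with probability $\theta_t$. On heads, draw a label $Y_t \in \Omega$ given $X_t$ from a maximal coupling of $\mu_t$ and $P$. On tails, draw $Y_t$ independently from $P$. Let $L_t$ consist of $S_t$ and the earlier coins and labels, and let $L=L_{T+1}$ be the complete record. Given $L_t$ and the coin, $Y_t$ has law $P$. Moreover,
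\begin{equation}\label{eq:labels}
\Pr(X_t \ne Y_t \mid L_t) \le \|\mu_t-P\| + 1-\theta_t .
\end{equation}
We call this law of $L$ the \emph{reference law}.

Let $\Xi$ be any random element that determines the true schedule $U$. A \emph{tilt} is a sequence of probability densities $r_t$ with respect to $P$, where $r_t$ is chosen as a function of $(\Xi,L_t)$. It defines a joint law of $(\Xi,L)$ as follows. The initial record $L_1$, which contains the fictitious schedule, has the reference law and is independent of $\Xi$. Given $(\Xi,L_t)$, the step to $L_{t+1}$ has density $r_t(Y_t)$ with respect to the reference step. The tilt is \emph{covert} if $E(r_t(y) \mid L_t)=1$ for all $t$ and $y$. Below, $u_t$ is the true stake, while $w_t$ and $\theta_t$ are evaluated at $L_t$.

\begin{lemma}\label{lem:simulation}
Under a covert tilt, $L$ has the reference law, and
\[
\sum_t E\bigl( P(r_tu_t) - \theta_t w_t (\max r_t - 1) \bigr) \le 2RTb + R\sum_t E(1-\theta_t).
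\]
\begin{proof}
The miner can realise the tilted law. He privately samples $\Xi$ given $U$, and samples $L_1$ independently. In round $t$, he tosses the coin and takes the procedure that the best response prescribes for the fictitious view. On heads, he runs and labels it repeatedly, accepting a run with label $y$ with probability $r_t(y)/\max r_t$. On tails, he runs it once and draws the label from $r_tP$. He sends the message of the retained run. The real and fictitious public histories coincide, so the reply has the required distribution. By Wald's identity, his conditional expected work in this round is
\[
w_t + \theta_t w_t(\max r_t-1).
\]

Averaging over $\Xi$ shows that each step, given $L_t$ alone, has density one. Thus $L$ has the reference law. In particular, the expected payment is the same as under the best response, say $\Pi$. Also $\sum_t Ew_t=Tw$, and \eqref{eq:labels} still holds.

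Now $Eu_t(Y_t)=EP(r_tu_t)$, and $u_t(X_t)$ differs from $u_t(Y_t)$ by at most $R$. The deviation therefore earns at least
\[
\sum_t E\bigl( P(r_tu_t) - \theta_t w_t(\max r_t-1) \bigr) - RTb - R\sum_t E(1-\theta_t) - \Pi - Tw .
\]
The best response earns at most $RTb-\Pi-Tw$, because its expected gain in round $t$ is at most $R\,E\|\mu_t-P\|$. Comparing the two gives the claim.
\end{proof}
\end{lemma}

The payments have cancelled. We next apply Lemma~\ref{lem:quantile} in every round, taking the protocol's own work $w_t$ as the cost of a redraw.

\begin{proposition}\label{prop:attack}
Let $\beta \in [0,1]$, and let $\J \subset \sigma(\Xi)$ be a $\sigma$-algebra. There is a covert tilt under which $L$ is independent of $\J$ and, with $\rho_t := \law(u_t \mid \J, L_t)$,
\[
I(\Xi;L) \le \frac{\beta^2T}{4}, \qquad
\frac{\beta}{T} \sum_t E\, \Delta_{w_t}(\rho_t) \le 2Rb .
\]
\begin{proof}
Take $\theta_t=1$ and construct the tilt round by round. Given $\J$ and $L_t$, apply Lemma~\ref{lem:quantile} to $\rho_t$ with cost $w_t$. Write $a=a_{u_t}$ and set
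\[
r_t := 1 - \beta a + \beta Pa .
\]
This is a probability density, and $E(r_t(y) \mid \J,L_t)=1-\beta q+\beta q=1$. Hence the tilt is covert, and $L$ has the reference law even conditionally on $\J$.

Since $Pu_t=0$ and $\max r_t-1 \le \beta Pa$,
\[
P(r_tu_t) - w_t(\max r_t-1) \ge \beta P\bigl(a \cdot (-u_t-w_t)\bigr).
\]
Given $\J$ and $L_t$, the right-hand side has expectation at least $\beta\Delta_{w_t}(\rho_t)$. Lemma~\ref{lem:simulation} now yields the second inequality.

The joint law of $(\Xi,L)$ has density $\prod_t r_t(Y_t)$ with respect to the product of its marginals. Therefore
\[
I(\Xi;L) = \sum_t E P(r_t \log r_t) \le \sum_t E P\bigl((r_t-1)^2\bigr) \le \frac{\beta^2T}{4},
\]
because a function with values in $[0,1]$ has variance at most $1/4$.
\end{proof}
\end{proposition}

\subsection{Arbitrary Priors}

Two consequences hold for every horizon and every finitely supported prior. The first is a converse to Proposition~\ref{prop:upper}.

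\begin{corollary}\label{cor:secrecy}
For every protocol, best response and $c \ge 0$, we have $s(c)^2 \le 4b + 2o_c/R$.
\begin{proof}
Apply Proposition~\ref{prop:attack} with $\Xi=U$, trivial $\J$ and $\beta=s(c)$. Let $Z_t$ be a measurably chosen minimiser in the definition of $\Delta_c(\rho_t)$. Then $Z$ is a function of $L$, so $I(U;Z) \le \beta^2T/4$. By \eqref{eq:secrecy},
\[
\frac1T \sum_t E\Delta_c(\rho_t) = \frac1T \sum_t E\, d_c(u_t,Z_t) \ge R\bigl(s(c)-\beta/2\bigr) = \frac{Rs(c)}{2}.
\]
Lemma~\ref{lem:delta} gives $\Delta_{w_t} \ge \Delta_c-(w_t-c)^+$. Hence $s(c)(Rs(c)/2-o_c) \le 2Rb$, and the claim follows from $s(c) \le 1$.
\end{proof}
\end{corollary}

Consider any sequence of priors with $R$ fixed. If some protocols achieve $b \to 0$ and $o_{c_0} \to 0$, then $s(c_0) \to 0$. By Proposition~\ref{prop:upper}, betting with any block cost $c>c_0$ and $\epsilon \to 0$ then achieves $b \to 0$ and $o_c=cn \to 0$ in every equilibrium.

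This comparison loses a square root. The loss disappears in the \emph{unlimited betting game}. There $\epsilon=0$, and each user may place any bets with $Pf=0$, subject to a finite bound that she chooses herself.

\begin{proposition}\label{prop:unlimited}
Let $0<c_0<c$. Suppose that some protocol has a best response with bias $b'$ and overrun $o'$ above $c_0$. The unlimited betting game with block cost $c$ has an equilibrium, and each of its equilibria satisfies
\[
b \le n \le \frac{R}{c-c_0} \left( 2b' + \frac{o'}{c_0} \right).
\]
\begin{proof}
For existence, use the variables $\nu_U$ from Lemma~\ref{lem:blocks}. Maximise the miner's expected payoff without bets, subject to $E\nu_U=P^T$. This is a feasible, bounded linear program. Let $F : \Omega^T \to \mathbb{R}$ be an optimal multiplier for the constraint. Let the users bet the successive martingale increments of $F$ under $P^T$, which add up to $F$ minus a constant. By duality, the optimal $(\nu_U)$ is a best response. The users are indifferent among all bets, so this is an equilibrium.

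Now take any equilibrium. Given the public history, $X_t$ has law $P$, since otherwise user $t$ could earn arbitrarily much. So $X$ has law $P^T$ and the expected payments vanish. As in \eqref{eq:miner}, we get $EU(X) \ge cnT$.

Let $r_t$ be the density of $X_t$ given $(U,X_{<t})$ with respect to $P$. Lemma~\ref{lem:blocks} implies $\max r_t \le E(M_t \mid U,X_{<t})$, so $\sum_t E(\max r_t-1) \le nT$. Use these densities as a tilt against the other protocol, with $\Xi=U$ and the labels $Y_{<t}$ in place of $X_{<t}$. Then $(U,Y)$ has the equilibrium law of $(U,X)$. The likelihood $\prod_{j<t} r_j(Y_j)$ depends on $L_t$ only through the labels. Hence $E(r_t(y) \mid L_t)=E(r_t(y) \mid Y_{<t})=1$, and the tilt is covert.

Choose $\theta_t=c_0/\max(c_0,w_t)$, where $w_t$ refers to the other protocol. Then $\theta_tw_t \le c_0$ and $1-\theta_t \le (w_t-c_0)^+/c_0$. Lemma~\ref{lem:simulation} gives $(c-c_0)n \le R(2b'+o'/c_0)$.
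\end{proof}
\end{proposition}

\subsection{The Price of Fair Randomness}

Let $(u_t)_{t \in \mathbb{Z}}$ be a stationary process with values in a finite subset of $\K$. For horizon $T$, the schedule is $(u_1,\dots,u_T)$. Put $\F_t := \sigma(u_j : j \le t)$. The \emph{remote past} is the tail $\sigma$-algebra $\Tail := \bigcap_t \F_t$. We define
\[
\tau_t := \law(u_t \mid \Tail), \qquad
c^* := \esssup \varphi(\supp\tau_0), \qquad
G(c) := E\Delta_c(\tau_0).
\]
By Lemma~\ref{lem:delta}, $G$ is convex and non-increasing, and $G(c)>0$ exactly when $c<c^*$. By reverse martingale convergence,
\[
\gamma_k := E\bigl\|\law(u_0 \mid \F_{-k}) - \tau_0\bigr\| \to 0 \quad \text{as } k \to \infty .
\]

\begin{theorem}\label{thm:main}
Let the stakes be stationary with finitely many values, and let $T \ge 1$.
\begin{enumerate}
\item If $c>c^*$, every equilibrium of the betting game with block cost $c$ and house edge $\epsilon$ satisfies
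\[
b \le \frac{w}{c}-1 \le \frac{2R}{c-c^*} \left( \Bigl(2+\frac{4R}{c}\Bigr) \sqrt{h_T-h} + \epsilon \right).
\]
\item If $0 \le c<c^*$, choose $k \ge 1$ with $R\gamma_k \le G(c)/2$. For every protocol in the sense of Definition~\ref{def:protocol}, every best response with average work $w \le c$ has
\[
b \ge \frac{G(c)^2}{12R^2\sqrt{k}} > 0 .
\]
\end{enumerate}
Consequently, $c^*$ is the infimum of $\liminf_{T \to \infty} w$ over all sequences of protocols and best responses with $b \to 0$. Moreover, $c^*=0$ if and only if $h=0$.

\begin{proof}
For the first part, let $Z_t$ be the bet $z_A$ of Lemma~\ref{lem:delta} with $A=\supp\tau_t$. Almost surely $u_t \in A$ and, by stationarity, $\varphi(A) \le c^*$. Hence $d_{c^*}(u_t,Z_t)=0$. The sequence $Z$ is measurable with respect to $\Tail \subset \F_0$, so
\[
I(U;Z) \le H(U) - H(U \mid \F_0) = T(h_T-h).
\]
Thus $s(c^*) \le \sqrt{h_T-h}$, and Proposition~\ref{prop:upper} applies with $c_0=c^*$.

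For the second part, apply Proposition~\ref{prop:attack} with $\Xi=(u_t)_{t \in \mathbb{Z}}$ and $\J=\Tail$. The work $w_t$ is a function of $L$, so it is independent of $\tau_t$. Jensen's inequality gives
\[
\frac1T \sum_t E\Delta_{w_t}(\tau_t) = \frac1T \sum_t EG(w_t) \ge G(w) \ge G(c).
\]
By Lemma~\ref{lem:delta}, it follows that
\begin{equation}\label{eq:almost}
2Rb \ge \beta \left( G(c) - \frac RT \sum_t E\|\rho_t-\tau_t\| \right).
\end{equation}

We must show that the deviation reveals little about the current stake. The belief $\rho_t$ is the conditional expectation of $\law(u_t \mid \F_{t-k},L)$ given $\Tail$ and $L_t$, and $\tau_t$ is $\Tail$-measurable. Convexity of the distance, the triangle inequality and \eqref{eq:pinsker} yield
\[
E\|\rho_t-\tau_t\| \le E\bigl\|\law(u_t \mid \F_{t-k},L)-\tau_t\bigr\|
\le \gamma_k + \sqrt{I(u_t;L \mid \F_{t-k})/2}.
\]
Put $i_j := I(u_j;L \mid \F_{j-1})$. By the chain rule,
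\[
I(u_t;L \mid \F_{t-k}) \le \sum_{j=t-k+1}^{t} i_j, \qquad
\sum_{j=2-k}^{T} i_j \le I(\Xi;L) \le \frac{\beta^2T}{4}.
\]
Each $i_j$ occurs for at most $k$ values of $t$. Concavity of the square root therefore gives
\[
\frac1T \sum_t E\|\rho_t-\tau_t\| \le \gamma_k + \beta\sqrt{k/8}.
\]
Choose $\beta = G(c)/(R\sqrt{2k}) \le 1$. The bracket in \eqref{eq:almost} is then at least $G(c)/4$. Hence $b \ge G(c)^2/(8R^2\sqrt{2k})$, which implies the stated bound.

This bound does not depend on $T$, so $b \to 0$ forces $\liminf w \ge c^*$. For any $c>c^*$, the first part with $\epsilon=0$ and Lemma~\ref{lem:blocks} provide equilibria with $b \to 0$ and $w \to c$. So the infimum is $c^*$.

Finally, all stakes have mean zero and $P$ has full support, so $\varphi(A)=0$ exactly when $A$ is a singleton. Thus $c^*=0$ exactly when $u_0$ is almost surely determined by $\Tail$. This implies $h=0$. Conversely, if $h=0$, then $H(u_0 \mid \F_{-k}) \le kh=0$ for all $k$. Since $\gamma_k \to 0$, the law $\tau_0$ is almost surely a point mass.
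\end{proof}
\end{theorem}

Let us evaluate the price in Kraft's setting. In each round, the miner either has no stake or wins $R$ if an event $D$ of probability $p \in (0,1)$ occurs. His centred stake is thus $0$ or $R(\mathbf{1}_D-p)$. By \eqref{eq:plain}, plain mining needs block cost $Rp$. Theorem~\ref{thm:main} gives the following prices.

\begin{itemize}
\item If $D$ and the miner's participation are secret but fixed forever, then $h=0$ and the price is $0$. The conclusion of \cite{kraft} survives in the long run.
\item Let $D$ be fixed, whether secret or not. Let participation switch on and off according to an independent, irreducible and aperiodic Markov chain. Then both stakes remain possible given the remote past, and the price is $Rp(1-p)$, however slowly the chain moves.
\item Let $D$ and participation be redrawn independently in each round, and let every outcome lie outside some possible $D$. Then the price is $Rp$. No protocol improves on plain mining.
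\end{itemize}

For instance, suppose that the miner sometimes secretly underwrites a jackpot of one million coins, which is hit with probability $0.001$. Plain mining needs blocks that cost 999,000 coins. In the second case above, betting lowers the threshold to 999 coins, and no protocol lowers it further.

\section{Conclusion}

We have determined how far payments can replace work when a single miner with private, stationary stakes produces randomness. They can neutralise the part of his interests that the remote past determines. The remaining uncertainty must be paid for in work, at the rate \eqref{eq:intro}. Bounded bets by self-interested users come arbitrarily close to this rate, and no other payment rule in our model beats it.

Two directions remain open. First, our users have unlimited computing power. Stakes generated from a short pseudorandom seed contain little information, but efficient users may be unable to exploit this. We do not know the corresponding price for efficient protocols.

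Second, our stakes do not depend on earlier outcomes. In a persistent game world, a miner may manipulate one round in order to change what is at stake later. It would be interesting to find the price for such games, and for networks in which the miner controls only part of the block production.

\end{document}
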